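\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\relu}{ReLU}

\title{Optimal Subspace Embeddings Under Nonlinear Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z$ be a $k$-dimensional subspace of $\R^n$, and let $f(Z)$ be its image under an entrywise activation function $f$. For a class of activations containing Tanh, ArcTan, SoftSign and ELU, Gajjar and Musco showed that a Gaussian matrix with $O(k\log(n/\epsilon)/\epsilon^2)$ rows preserves all norms in $f(Z)$ to within $1\pm\epsilon$.

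We determine the optimal number of rows for every activation in that class. Up to constants, it depends only on how many of the two asymptotes of $f$ are horizontal. If both are, as for Tanh, it is $\Theta((k+\log\log n)/\epsilon^2)$, so the multiplicative logarithm becomes an additive double logarithm. If neither is, it is $\Theta(k/\epsilon^2)$. If exactly one is, as for ELU, it is $\Theta(k\log(en/k)/\epsilon^2)$. The lower bounds hold for all oblivious linear maps and all $k\ge2$, up to the trivial bound of $n$ rows.

We also obtain optimal relative error embeddings for the Sigmoid, SoftPlus and Gaussian functions, and reduce the number of measurements needed for compressed sensing with generative networks that end in a Sigmoid or Tanh layer.
\end{abstract}

\section{Introduction}

A random linear map can compress a $k$-dimensional subspace to $O(k)$ coordinates, however large the ambient dimension $n$ is. Much of randomized linear algebra rests on this independence from $n$. We ask how much of it survives when an activation function is applied to each coordinate.

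\subsection{Low-Distortion Embeddings}

Throughout, $\norm{\cdot}$ is the Euclidean norm, $n\ge3$, and $1\le k\le n$.

\begin{definition}[Relative Error Embedding]
A matrix $\Pi\in\R^{m\times n}$ is an \emph{$\epsilon$-embedding} for $S\subseteq\R^n$ if
\[
(1-\epsilon)\norm{y}\le\norm{\Pi y}\le(1+\epsilon)\norm{y}\qquad\text{for all }y\in S.
\]
A random $\Pi$ is an \emph{oblivious $(k,\epsilon,\delta)$-embedding for $f$} if, for each fixed subspace $Z$ of dimension at most $k$, it is an $\epsilon$-embedding for $f(Z)=\{f(x):x\in Z\}$ with probability at least $1-\delta$.
\end{definition}

We call $\Pi$ \emph{Gaussian} if its entries are independent $\mathcal N(0,1/m)$ variables. When $f$ is the identity, a Gaussian matrix with $O((k+\log(1/\delta))/\epsilon^2)$ rows is such an embedding. Nelson and Nguyen \cite{NN} proved that in this linear case, for $\epsilon,\delta\in(0,1/3)$, every oblivious embedding has
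\begin{equation}\label{eq:NN}
m=\Omega\big(\min\{n,\ (k+\log(1/\delta))/\epsilon^2\}\big).
\end{equation}

\subsection{The Cost of a Nonlinear Transformation}

The set $f(Z)$ is the range of a network $z\mapsto f(Wz)$ with no bound on its weights or inputs. Gajjar and Musco \cite{GM} embedded it by approximating $f$ with a piecewise linear function and taking a union bound over linear regions. For activations with bounded second derivative and linear asymptotes, their guarantee has an additive error. For those that are also nearly linear at the origin, their Theorem~2 gives an $\epsilon$-embedding with
\[
m=O\big((k\log(n/\epsilon)+\log(1/\delta))/\epsilon^2\big).
\]
Even a single breakpoint can create $(n/k)^{\Omega(k)}$ regions, so a union bound of this kind cannot avoid a logarithmic factor. We work with the following class, which contains that of \cite[Theorem 2]{GM} (see Section~\ref{sec:examples}).

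\begin{definition}[Admissible Nonlinearity]
A function $f:\R\to\R$ is \emph{admissible} if there are constants $L,\alpha,\beta>0$ and $d_0,d_\pm,e_\pm\in\R$ such that:
\begin{enumerate}\itemsep0em
\item[(A1)] Lipschitz: $|f(t)-f(t')|\le L|t-t'|$ for all $t,t'$.
\item[(A2)] Linear Asymptotes: $|f(t)-d_\pm t-e_\pm|\le L|t|^{-\beta}$ whenever $\pm t\ge1$.
\item[(A3)] Simple Zero: $|f(t)-d_0t|\le Lt^2$ and $|f(t)|\ge\alpha\min(|t|,1)$ for all $t$.
\end{enumerate}
The slopes $d_\pm$ divide these functions into three types, for which we set
\[
D_f=\begin{cases}
k&\text{if $d_+\ne0$ and $d_-\ne0$ (\emph{leaky})},\\
k+\log\log n&\text{if $d_+=d_-=0$ (\emph{saturating})},\\
k\log(en/k)&\text{if exactly one of $d_+,d_-$ is zero (\emph{rectifying})}.
\end{cases}
\]
\end{definition}

\subsection{Our Contributions}

We show that $D_f$ plays for $f(Z)$ the role that $k$ plays for $Z$. Table~\ref{tab} compares our bounds with earlier ones. The main result is the following, and its central case is the saturating one.

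\begin{theorem}[Optimal Relative Error Embedding]\label{thm:main}
For every admissible $f$ there is a constant $C_f$ such that, for all $\epsilon,\delta\in(0,1)$, a Gaussian matrix with
\[
m\ge C_f\,\frac{D_f+\log(1/\delta)}{\epsilon^2}
\]
rows is an oblivious $(k,\epsilon,\delta)$-embedding for $f$.
\end{theorem}

The Sigmoid, SoftPlus and Gaussian functions violate (A3), and \cite{GM} gives only additive error for them. Our second theorem covers these functions and assumes no smoothness. Say that $f$ has \emph{$\ell$ monotone pieces} if $\R$ can be partitioned into at most $\ell$ intervals on each of which $f$ is monotone.

\begin{theorem}[Piecewise Monotone Embedding]\label{thm:mono}
For every $\ell$ there is a constant $C_\ell$ such that the following holds. Fix a subspace $Z$ of dimension at most $k$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, a Gaussian matrix with $m\ge C_\ell(k\log(en/k)+\log(1/\delta))/\epsilon^2$ rows is an $\epsilon$-embedding for $f(Z)$, simultaneously for all $f$ with $\ell$ monotone pieces.
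\end{theorem}

Both theorems are tight for each individual activation of the following kinds.

\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
Let $\epsilon,\delta\in(0,1/100]$, and let $\Pi\in\R^{m\times n}$ be an oblivious $(k,\epsilon,\delta)$-embedding for $f$. If $f$ is admissible and $k\ge2$, then for a constant $c_f>0$,
\[
m\ge c_f\min\Big\{n,\ \frac{D_f+\log(1/\delta)}{\epsilon^2}\Big\}.
\]
The same bound holds with $k\log(en/k)$ in place of $D_f$ if $k\ge5$ and $f$ is any continuous function, not identically zero, with $\lim_{t\to-\infty}f(t)=0$.
\end{theorem}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\textbf{Class}&\textbf{Examples}&\textbf{Bound of \cite{GM}}&\textbf{This paper}\\\hline
Leaky&$t+\tanh t$&$O(k\log(n/\epsilon))$&$\Theta(k)$\\
Saturating&Tanh, ArcTan, SoftSign, SQNL&$O(k\log(n/\epsilon))$&$\Theta(k+\log\log n)$\\
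Rectifying&ELU&$O(k\log(n/\epsilon))$&$\Theta(k\log(en/k))$\\\hline
Not admissible&Sigmoid, SoftPlus, Gaussian&additive error only&$\Theta(k\log(en/k))$
\end{tabular}
\caption{The value of $\epsilon^2m$ for oblivious $\epsilon$-embeddings with small constant failure probability, for $k\ge5$. The trivial cap $m\le n$ is omitted.}\label{tab}
\end{table}

\subsection{Applications}

Signal recovery with a generative prior requires preserving differences of outputs. Scott, Plan and Y{\i}lmaz \cite{SPY} recently proved exact recovery for ReLU networks followed by a Sigmoid, uniformly over signals that stay away from saturation. In their bound the output layer costs $k\log(n/k)$ measurements. In Section~\ref{sec:app} we reduce this cost to $O(k+\log\log n)$ at every fixed saturation level.

\subsection{Related Work}

The closest works are \cite{GM} and \cite{SPY}. Both count linear regions, following Bora et al.\ \cite{BJPD}. The covering bounds of Zhang and Kileel \cite{ZK} for semialgebraic sets also contain a $k\log n$ term.

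Our main estimate, Lemma~\ref{lem:local}, bounds the Gaussian width of a saturated subspace at each scale with no logarithmic loss. It combines two known ideas: measuring leverage scores against a uniform sample, due to Cohen et al.\ \cite{CLM}, and conditioning a sample to miss a small set, as in the method of Clarkson and Shor \cite{CS}. The truncated quadratic loss that defines our scales, and the split into heavy and light coordinates, appear in work on Tukey regression \cite{CWW}. Multiscale covering estimates for related losses, with logarithmic factors, appear in \cite{JLLS}. The counting of orderings in Theorem~\ref{thm:mono} is familiar from monotone single index models \cite{BDJ}.

On the lower bound side, Liu and Scarlett \cite{LS} use networks that generate sparse vectors to prove limits on recovery. Mai et al.\ \cite{Mai} show that oblivious sketches for $k$-sparse regression with $d$ features need $\Omega(k\log(d/k)/\epsilon^2)$ rows. Our rectifying bound is in the same spirit, and generates sparse vectors with the polynomials behind the neighborliness of cyclic polytopes \cite{Mat}.

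\section{Embeddings under Piecewise Monotone Transformations}\label{sec:mono}

All our upper bounds are estimates of the Gaussian width $w(S)=\E\sup_{y\in S}|\ip{g}{y}|$, where $g$ is a standard Gaussian vector. Write $\widehat S=\{y/\norm y:y\in S,\ y\ne0\}$. We write $x_T$ for the restriction of $x$ to $T\subseteq[n]$, padded with zeros when convenient, $x_\pm$ for its positive and negative parts, and $\clip_R$ for entrywise truncation to $[-R,R]$. Constants $C,c>0$ may change from line to line and may depend on the activation. We use the following standard facts; see \cite{BLM,Ver} where no other source is given.

\begin{enumerate}\itemsep0em
\item[(F1)] \emph{Gordon's theorem} \cite{Gor}. A Gaussian matrix with $m\ge C(w(\widehat S)^2+\log(2/\delta))/\epsilon^2$ rows is an $\epsilon$-embedding for $S$ with probability at least $1-\delta$.
\item[(F2)] \emph{Concentration.} If all vectors in $S$ have norm at most $r$, then $\E\exp(\lambda\sup_{y\in S}|\ip gy|)\le\exp(\lambda w(S)+\lambda^2r^2/2)$ for $\lambda>0$. Hence a union of $N$ such sets $S_j$ has width at most $\max_jw(S_j)+r\sqrt{2\log N}$.
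\item[(F3)] \emph{Contraction.} If $\Phi$ is $L$-Lipschitz and $\Phi(0)=0$, then $w(\Phi(S))\le2Lw(S)$.
\item[(F4)] \emph{Dudley's bound.} If all vectors in $S$ have norm at most $r$ and $S$ has $\eta$-nets of size $N_\eta$, then $w(S)\le C\int_0^r\sqrt{\log(2N_\eta)}\,d\eta$.
\item[(F5)] \emph{Uniform entropy} \cite{Hau}. If $\dim Z\le k$, then $\clip_1(Z)$ has pseudo-dimension at most $k$. So for every probability measure $\mu$ on $[n]$ and $\eta\in(0,1]$, it has an $\eta$-net in $L_2(\mu)$ of size at most $(2/\eta)^{Ck}$.
\item[(F6)] \emph{Sign patterns} \cite{Mat}. Any $M$ linear forms on $\R^d$ have at most $\sum_{i\le d}2^i\binom Mi\le(2e(1+M/d))^d$ sign patterns in $\{-,0,+\}^M$.
\item[(F7)] \emph{Sparse vectors.} The $h$-sparse unit vectors in $\R^n$ have width $\Theta(\sqrt{h\log(en/h)})$. If $X_1,\dots,X_n$ are centered Gaussians of variance at most $\sigma^2$, possibly dependent, the sum of the $h$ largest $X_i^2$ has mean at most $C\sigma^2h\log(en/h)$. (Use Jensen's inequality and $\E e^{X_i^2/4\sigma^2}\le\sqrt2$.)
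\end{enumerate}

We start with Theorem~\ref{thm:mono}, since the next section uses its width bound for $\relu(t)=t_+$.

\begin{lemma}\label{lem:mono}
Let $S$ be the union of $f(Z)$ over all $f$ with $\ell$ monotone pieces. Then $w(\widehat S)^2\le C_\ell\,k\log(en/k)$.
\end{lemma}

\begin{proof}
The set $S$ is closed under scaling, so $\widehat S\subseteq S$.

\paragraph{Case 1: $k\le\sqrt n$.}
By (F6) for the forms $x_i-x_j$, some family of $n^{Ck}$ permutations suffices to sort every $x\in Z$. When $x$ is sorted, $f(x)$ consists of at most $\ell$ monotone runs. There are at most $(2n+2)^\ell$ choices for their endpoints and directions. The projection of a standard Gaussian vector onto the monotone cone in $\R^j$ has expected squared norm $\sum_{i\le j}1/i$ \cite{ALMT}. So the unit vectors belonging to any one choice have width at most $2\sqrt{\ell(1+\log n)}$. Now (F2) gives $w(\widehat S)^2\le C_\ell k\log n$, and $\log n\le2\log(n/k)$.

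\paragraph{Case 2: $k>\sqrt n$.}
For a unit vector $y=f(x)$ let $y'=\clip_{1/\sqrt k}(y)$. The vectors $y-y'$ are $k$-sparse with norm at most one, so (F7) bounds their width.

To cover the vectors $y'$ at scale $\eta\le1$, round their entries toward zero to multiples of $\eta/\sqrt n$. This leaves $q\le3\sqrt{n/k}/\eta$ possible values per entry. The rounded vector is obtained by applying to $x$ a step function with thresholds $\theta_1\le\dots\le\theta_{\ell q}$. It is determined by the signs of all $x_i-\theta_j$ and the values of the step function at and between the thresholds. There are at most $q^{2\ell q+1}$ choices of values. The signs are those of $n\ell q$ linear forms in at most $k+\ell q$ variables. By (F6) and $\sqrt{n/k}\le k$,
\[
\log N_\eta\le C_\ell(k+q)\log(enq/k)\le C_\ell\,k\log(en/k)\cdot\frac{\log(e/\eta)}{\eta}.
\]
The square root of the last factor is integrable on $(0,1)$, so (F4) completes the proof.
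\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Apply (F1) to the set $S$ of Lemma~\ref{lem:mono}.
\end{proof}

\section{Optimal Relative Error Embeddings}\label{sec:upper}

We now prove Theorem~\ref{thm:main}. Call $\phi:\R\to\R$ a \emph{soft step} if $\phi(0)=0$ and $\phi$ satisfies (A1) and (A2) with $d_+=d_-=0$. The size of $\phi(x)$ is controlled by
\[
\rho(x)=\Big(\sum_{i=1}^n\min(x_i^2,1)\Big)^{1/2}.
\]
Indeed, $\norm{\phi(x)}\le C\rho(x)$ for a soft step, while $\norm{f(x)}\ge\alpha\rho(x)$ for admissible $f$. The key lemma says that at each scale of $\rho$, the image of $Z$ is no wider than a $k$-dimensional ball, up to a constant.

\begin{lemma}[Local Width]\label{lem:local}
Let $\phi$ be a soft step, let $\dim Z\le k$ and $s>0$, and put $K=\{x\in Z:\rho(x)^2\le s\}$. Then $w(\phi(K))\le C\sqrt{ks}$.
\end{lemma}

A vector of $K$ may have up to $s$ arbitrarily large entries, in positions that depend on the vector. We cannot afford to enumerate these positions. Instead we use a random sample of the coordinates to set aside $O(k+s)$ of them, and control the rest linearly. The next lemma handles the coordinates that are set aside.

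\begin{lemma}\label{lem:entropy}
Let $\phi$ be a soft step and $\dim Z\le k$. For every probability measure $\mu$ on $[n]$ and $\eta\in(0,1]$, the set $\phi(Z)$ has an $\eta$-net in $L_2(\mu)$ of size at most $(2/\eta)^{Ck}$. Consequently $w(\phi(Z)_F)\le C\sqrt{k|F|}$ for all $F\subseteq[n]$.
\end{lemma}

\begin{proof}
Assume $L\ge1$ and let $R=(4L/\eta)^{1/\beta}$. By (A2), $|\phi(t)-\phi(\clip_Rt)|\le\eta/2$ for all $t$. Since $\clip_R(Z)=R\clip_1(Z)$, fact (F5) at scale $\eta/(2LR)$ and (A1) give the net. For the last claim, take $\mu$ uniform on $F$ and use (F4).
\end{proof}

For the remaining coordinates we use leverage scores relative to a set $T\subseteq[n]$:
\[
\tau_i(T)=\sup\{x_i^2:x\in Z,\ \norm{x_T}\le1\}\in[0,\infty],\qquad
\Lambda(T)=\sum_{i=1}^n\min(\tau_i(T),1).
\]
The following is essentially the uniform sampling bound of \cite{CLM}.

\begin{lemma}\label{lem:sample}
Let $\dim Z\le k$, and let $T\subseteq U\subseteq[n]$ contain each element of the fixed set $U$ independently with probability $p$. Then $\E\Lambda(T)\le n-|U|+2k/p$.
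\end{lemma}

\begin{proof}
If $\norm{x_T}\le1$ and $|x_i|\le1$, then $\norm{x_{T\cup\{i\}}}^2\le2$. Hence $\min(\tau_i(T),1)\le2\tau_i(T\cup\{i\})$. The set $T\cup\{i\}$ is independent of the event $i\in T$, so
\[
p\sum_{i\in U}\E\,\tau_i(T\cup\{i\})=\E\sum_{i\in T}\tau_i(T)\le k.
\]
The last step holds because the numbers $\tau_i(T)$, $i\in T$, are the diagonal entries of the orthogonal projector onto $Z_T$. Each $i\notin U$ contributes at most one to $\Lambda(T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $T$ contain each coordinate independently with probability $p=k/(k+s)$. Define
\[
K_T=\{x\in K:\norm{x_T}^2\le4ps\}\quad\text{if }\Lambda(T)\le12(k+s),
\]
and $K_T=\{0\}$ otherwise.

\paragraph{Step 1: each $x\in K$ lies in $K_T$ with probability at least $e^{-k}/2$.}
Let $A=\{i:|x_i|>1\}$. Then $|A|\le s$ and $\norm{x_{A^c}}^2\le s$, and
\[
\Pr[T\cap A=\emptyset]\ge(1-p)^s=(1+k/s)^{-s}\ge e^{-k}.
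\]
Conditioned on this event, $T$ is a sample of $A^c$ at rate $p$. The conditional mean of $\norm{x_T}^2$ is therefore at most $ps$. By Lemma~\ref{lem:sample}, that of $\Lambda(T)$ is at most $s+2k/p\le3(k+s)$. Two applications of Markov's inequality show that $x\in K_T$ with conditional probability at least $1/2$.

\paragraph{Step 2: $w(\phi(K_T))\le C\sqrt{ks}$ for every $T$.}
We may assume $\Lambda(T)\le12(k+s)$. Then $F=\{i:\tau_i(T)>1\}$ has at most $12(k+s)$ elements. We bound the widths on $F$ and on $F^c$ separately.

If $s\ge k$, Lemma~\ref{lem:entropy} bounds the width on $F$ by $C\sqrt{k|F|}\le C\sqrt{ks}$. If $s<k$, then $\norm{\phi(x)}\le C\sqrt s$ and Cauchy--Schwarz bound it by $C\sqrt{s|F|}\le C\sqrt{ks}$.

For $i\notin F$, the score $\tau_i(T)$ is finite, so on $Z$ the coordinate $x_i$ is a linear function of $x_T$. That is, $x_i=\ip{u_i}{x_T}$ for some $u_i\in Z_T$ with $\norm{u_i}^2=\tau_i(T)$. Therefore
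\[
\E\sup_{x\in K_T}\Big|\sum_{i\notin F}g_ix_i\Big|
\le2\sqrt{ps}\;\E\Big\lVert\sum_{i\notin F}g_iu_i\Big\rVert
\le2\sqrt{ps\,\Lambda(T)}\le2\sqrt{12ks}.
\]
By (F3), the width of $\phi(K_T)$ on $F^c$ is at most $C\sqrt{ks}$.

\paragraph{Step 3: averaging over $T$.}
Let $X$ and $X_T$ be the suprema of $|\ip g{\phi(x)}|$ over $K$ and $K_T$. For every $g$, every $\lambda>0$ and every $x\in K$, Step 1 gives $e^{\lambda|\ip g{\phi(x)}|}\le2e^k\,\E_Te^{\lambda X_T}$. Take the supremum over $x$ and then the expectation over $g$. Since $K_T\subseteq K$, all vectors in $\phi(K_T)$ have norm at most $C\sqrt s$. Jensen's inequality, (F2) and Step 2 give
\[
e^{\lambda\E X}\le2e^k\,\E_T\E_ge^{\lambda X_T}\le2\exp\big(k+C\lambda\sqrt{ks}+C\lambda^2s\big).
\]
The choice $\lambda=\sqrt{k/s}$ yields $\E X\le C\sqrt{ks}$.
\end{proof}

Only $O(\log n)$ dyadic scales of $\rho$ are relevant, and this is the source of the double logarithm.

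\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=f(Z)$. By (F1) it suffices to show $w(\widehat S)^2\le CD_f$. We begin with two estimates.

If $\rho(x)<n^{-1/2}$, then $\rho(x)=\norm x$. By (A3), $\norm{f(x)-d_0x}\le L\norm x/\sqrt n$ and $\norm{f(x)}\ge\alpha\norm x$. The corresponding part of $\widehat S$ thus has width at most $(|d_0|\sqrt k+L)/\alpha$.

The rest of $Z$ is covered by $O(\log n)$ shells $\{r/2<\rho(x)\le r\}$, because $\rho\le\sqrt n$. Let $\phi$ be a soft step. On each shell the vectors $\phi(x)/\rho(x)$ have norm at most $C$, and their width is at most $C\sqrt k$ by Lemma~\ref{lem:local}. By (F2),
\begin{equation}\label{eq:peel}
\E\sup_{x\in Z,\ \rho(x)\ge n^{-1/2}}\frac{|\ip g{\phi(x)}|}{\rho(x)}\le C\sqrt{k+\log\log n}.
\end{equation}

\paragraph{Case 1: saturating.}
Here $f$ is a soft step and $\norm{f(x)}\ge\alpha\rho(x)$, so the two estimates prove the claim.

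\paragraph{Case 2: rectifying.}
Replacing $f(t)$ by $f(-t)$ does not change $S$, so assume $d_-=0\ne d_+$. Then $\phi=f-d_+\relu$ is a soft step. By (A2) and (A3), $|f(t)|\ge ct_+$. Hence
\[
\frac{|\ip g{f(x)}|}{\norm{f(x)}}\le C\,\frac{|\ip g{x_+}|}{\norm{x_+}}+C\,\frac{|\ip g{\phi(x)}|}{\rho(x)},
\]
where the first term is omitted if $x_+=0$. For $\rho(x)\ge n^{-1/2}$, Lemma~\ref{lem:mono} handles the first term and \eqref{eq:peel} the second. This suffices, since $\log\log n\le k\log(en/k)$.

\paragraph{Case 3: leaky.}
Now $|f(t)|\ge c|t|$, so it suffices to bound the width of $Y=\{f(rx)/r:x\in Z,\ \norm x=1,\ r>0\}$. The maps $x\mapsto f(rx)/r$ are all $L$-Lipschitz. At a cost of $L\eta$, we may therefore restrict $x$ to an $\eta$-net of at most $(3/\eta)^k$ unit vectors.

Fix such an $x$ and ignore its zero entries. Entry $i$ of $f(rx)/r$ is $x_i\psi_\pm(\log(r|x_i|))$, where $\pm$ is the sign of $x_i$ and $\psi_\pm(v)=f(\pm e^v)/(\pm e^v)$. The functions $\psi_\pm$ are $2L$-Lipschitz. By (A2) and (A3), they approach their limits at both ends at rate $Ce^{-|v|}$. So with $R=\log(e/\eta)$, replacing $\log(r|x_i|)$ by $v_i(r)=\clip_R\log(r|x_i|)$ moves the vector by at most $C\eta$.

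Let $H(r)=\sum_ix_i^2v_i(r)\in[-R,R]$. Every $v_i$ is nondecreasing, so
\[
\sum_ix_i^2\big(v_i(r)-v_i(r')\big)^2\le2R\,|H(r)-H(r')|.
\]
Dividing the range of $H$ into intervals of length $\eta^2/R$ thus splits the curve $r\mapsto f(rx)/r$ into $O(R^2/\eta^2)$ sets of diameter at most $C\eta$. So $Y$ has $C\eta$-nets of size $(3/\eta)^k\cdot O(R^2/\eta^2)$, and (F4) gives $w(Y)\le C\sqrt k$.
\end{proof}

\subsection{Example Nonlinearities}\label{sec:examples}

\paragraph{The class of Gajjar and Musco.}
We check that the hypotheses of \cite[Theorem 2]{GM} imply admissibility. As in that paper, $f$ is continuous and $|f''|\le a$ away from finitely many points.
\begin{itemize}\itemsep0em
\item \emph{Condition (A2).} Their asymptote condition bounds the error by $(c/|t|)^{1/b}$ for $|t|\ge c$. Continuity covers the remaining bounded range.
\item \emph{Condition (A1).} On each tail, $f(t)-d_\pm t$ and its second derivative are bounded. Taylor's formula with step one then bounds $f'$ there. On the remaining interval, $f'$ is bounded because $f''$ is.
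\item \emph{Condition (A3).} Their third condition is $|g_2f^{-1}(y)-y|\le g_3y^2$ for $|y|\le g_1$. It forces $g_2\ne0$ and $f(0)=0$, and with (A1) it gives $|f(t)-g_2t|\le Ct^2$. Moreover, each $t$ satisfies either $|f(t)|>g_1$ or $|g_2t|\le(1+g_1g_3)|f(t)|$.
\end{itemize}

\paragraph{Common activations.}
Tanh, ArcTan, SoftSign, SQNL and ELU are shown in \cite{GM} to satisfy these hypotheses. The first four are bounded and hence saturating. ELU has $d_-=0$ and $d_+=1$. The Sigmoid, SoftPlus and Gaussian functions have at most two monotone pieces and vanish at $-\infty$, so Theorems~\ref{thm:mono} and~\ref{thm:lower} apply to them.

\section{Lower Bounds}\label{sec:lower}

We next prove Theorem~\ref{thm:lower}. Let $\Pi$ be as in the theorem, and put $Q=\Pi^\top\Pi-\mathrm{Id}$ and $Q(y)=y^\top Qy$. If $n$ is bounded or $m>n/2048$, then $m\ge cn$ and there is nothing to prove. So throughout this section $n$ is large and $m\le n/2048$.

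Call $Y\subseteq\R^n$ \emph{attainable} if there are subspaces $Z_1,Z_2,\dots$ of dimension at most $k$ such that every $y\in Y$ equals $\lim_{M\to\infty}\lambda_Mf(x_M)$ for some $x_M\in Z_M$ and scalars $\lambda_M$. With probability at least $1-\delta$, $\Pi$ embeds infinitely many of the sets $f(Z_M)$. In that event it is an $\epsilon$-embedding for $Y$, so $|Q(y)|\le3\epsilon\norm y^2$ on $Y$. To pass from nonnegative to signed vectors we use
\begin{equation}\label{eq:signs}
Q(v)=2Q(v_+)+2Q(v_-)-Q(|v|).
\end{equation}
It shows that $|Q(v)|\le9\epsilon\norm v^2$ whenever $\Pi$ embeds $v_+$, $v_-$ and $|v|$. If $f$ is rectifying, then $\relu(Z)$ is attainable by (A2), so $\Pi$ is also an oblivious embedding for ReLU.

\subsection{Many Independent Tests in One Subspace}

We show that a single line or plane can test $\Pi$ on $N$ independent random vectors, which forces $m\ge c\log N/\epsilon^2$. For saturating $f$, fix $\gamma>0$ such that $[-\gamma,\gamma]$ lies in the range of $f$. This is possible because (A3) implies $d_0\ne0$.

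\begin{lemma}\label{lem:blocks}
Let $v_1,\dots,v_N$ be fixed vectors with disjoint supports. Suppose that either
\begin{enumerate}\itemsep0em
\item[(i)] $f$ is ReLU and $k\ge2$, or
\item[(ii)] $f$ is saturating, and $\norm{v_j}_\infty\le\gamma$ and $\sum_{l<j}|\supp v_l|\le\norm{v_j}^2$ for all $j$.
\end{enumerate}
Then with probability at least $1-3\delta$, $|Q(v_j)|\le C\epsilon\norm{v_j}^2$ for all $j$.
\end{lemma}

\begin{proof}
(i) Suppose first that all $v_j\ge0$. The vectors $\sum_l(j+1-l)M^lv_l$, $j\in[N]$, lie in one plane, and
\[
M^{-j}\relu\Big(\sum_l(j+1-l)M^lv_l\Big)\longrightarrow v_j.
\]
So $\{v_j\}$ is attainable. In general, apply this to the three families in \eqref{eq:signs}.

(ii) Choose $z_j$ with the same support as $v_j$ and $f(z_j)=v_j$. Let $x_M=\sum_lM^{-2l}z_l$ and $a_j=\lim_{t\to\infty}f(t\sum_{l<j}z_l)$. Since $f$ is bounded, $\norm{a_j}\le C\norm{v_j}$. We have
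\[
f(M^{2j-1}x_M)\to a_j,\qquad f(M^{2j}x_M)\to a_j+v_j,
\]
so the set of all $a_j$ and $a_j+v_j$ is attainable. By the intermediate value theorem there are $z_j'$ with the same signs as $z_j$ and $f(z_j')=v_j/2$. They produce the same vectors $a_j$, so $\{a_j+v_j/2\}$ is attainable too. Finally,
$Q(v_j)=2Q(a_j+v_j)-4Q(a_j+v_j/2)+2Q(a_j)$.
\end{proof}

We also need $Q$ to be large on a random block, even one with fewer than $m$ coordinates.

\begin{lemma}\label{lem:frob}
Fix $\Pi$ with at least $n/2$ columns of norm in $[1/2,2]$. Let $B$ contain each coordinate independently with probability $\theta$. Then $\norm{Q_{BB}}_F\ge\theta n/(32\sqrt m)$ with probability at least $1-256/(\theta^2n)$.
\end{lemma}

\begin{proof}
Let $V$ index these columns, and put $\Delta=n/(128m)\ge16$. For $U\subseteq V$ with $|U|\ge n/4$, the Gram matrix of the columns in $U$ has rank at most $m$ and trace at least $|U|/4$. Cauchy--Schwarz on its eigenvalues gives
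\begin{equation}\label{eq:rank}
\sum_{i,j\in U,\ i\ne j}Q_{ij}^2\ge\frac{|U|^2}{16m}-16|U|\ge|U|\Delta.
\end{equation}
Among symmetric arrays $(q_{ij})_{i,j\in V}$ with zero diagonal, $0\le q_{ij}\le Q_{ij}^2$, and row sums at most $\Delta$, choose one with the largest total. Let $U$ index the rows with sum less than $\Delta$. By maximality, $q_{ij}=Q_{ij}^2$ for distinct $i,j\in U$. So \eqref{eq:rank} forces $|U|<n/4$, and the total is at least $n\Delta/4$.

Thus $X=\sum_{i,j\in B\cap V}q_{ij}\le\norm{Q_{BB}}_F^2$ has mean at least $\theta^2n\Delta/4$. By the Efron--Stein inequality,
\[
\operatorname{Var}X\le\sum_{i\in V}\theta\,\E\Big(2\sum_{j\in B\cap V}q_{ij}\Big)^2\le4n\theta^2\Delta^2.
\]
Chebyshev's inequality gives $X\ge\theta^2n\Delta/8=\theta^2n^2/(1024m)$ with the stated probability.
\end{proof}

\begin{lemma}\label{lem:tests}
If $f$ is saturating, then $m\ge c\log\log n/\epsilon^2$. If $f$ is ReLU and $k\ge2$, then $m\ge c\log n/\epsilon^2$.
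\end{lemma}

\begin{proof}
We first note that for every symmetric $A\ne0$ and $\lambda\ge0$,
\begin{equation}\label{eq:chaos}
\Pr\big[|g^\top Ag|>\lambda\norm A_F\big]\ge ce^{-C\lambda^2}.
\end{equation}
Indeed, the difference of two independent copies of $g^\top Ag$ equals $2u^\top Av$ for independent standard Gaussian $u,v$. By the Paley--Zygmund inequality, $\norm{Av}\ge\norm A_F/2$ with probability at least $3/16$. Given such a $v$, we have $|u^\top Av|>2\lambda\norm{Av}$ with probability at least $ce^{-C\lambda^2}$. One of the two copies then exceeds $\lambda\norm A_F$ in absolute value.

Now choose
\[
\begin{array}{lll}
N=\lfloor\log n/(24\log\log n)\rfloor,&\theta_j=n^{-1/4}(\log n)^{3j}&\text{for saturating $f$},\\[2pt]
N=\lfloor n^{1/4}\rfloor,&\theta_j=n^{-1/4}&\text{for ReLU}.
\end{array}
\]
In both cases $\sum_{j\le N}\theta_j\le1$, $N\le n^{1/4}$ and $\theta_j\ge n^{-1/4}$. Form disjoint blocks by placing each coordinate independently in $B_j$ with probability $\theta_j$. Take $\Pi$, the blocks and $g$ to be independent.

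By Chebyshev's inequality and the Gaussian tail bound, with probability $1-o(1)$ we have $\norm g_\infty\le\log n$, and both $|B_j|$ and $\norm{g_{B_j}}^2$ lie in $[\theta_jn/2,2\theta_jn]$ for all $j$. In the saturating case the vectors $v_j=\gamma g_{B_j}/\log n$ then satisfy Lemma~\ref{lem:blocks}(ii), because
\[
\sum_{l<j}|B_l|\le\frac{4\theta_jn}{\log^3n}\le\frac{\gamma^2\theta_jn}{2\log^2n}\le\norm{v_j}^2.
\]
So in both cases the event $\mathcal E$ that $|Q(g_{B_j})|\le C\epsilon\theta_jn$ for all $j$ has probability at least $1-3\delta-o(1)$.

Each standard basis vector is attainable. By Markov's inequality, $\Pi$ satisfies the hypothesis of Lemma~\ref{lem:frob} with probability at least $1-2\delta$. So the event $\mathcal F$ that $\norm{Q_{B_jB_j}}_F\ge\theta_jn/(32\sqrt m)$ for all $j$ has probability at least $1-2\delta-o(1)$. Given $\Pi$ and the blocks, the vectors $g_{B_j}$ are independent. Applying \eqref{eq:chaos} with $\lambda=C\epsilon\sqrt m$ gives
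\[
\tfrac12\le\Pr[\mathcal E\cap\mathcal F]\le\big(1-ce^{-C\epsilon^2m}\big)^N.
\]
Since $N$ is large, $\epsilon^2m\ge c\log N$.
\end{proof}

\subsection{Nonlinearities that Generate Sparse Vectors}

\begin{lemma}\label{lem:sparse}
Let $f$ be continuous and not identically zero, with $f(t)\to0$ as $t\to-\infty$. If $k\ge5$, then $m\ge ck\log(en/k)/\epsilon^2$.
\end{lemma}

\begin{proof}
Multiply $f$ by a constant so that its range contains $(0,1]$. Let $h=\min(\lfloor(k-1)/4\rfloor,\lfloor n/100\rfloor)$. Then $k/200\le h\le k$ and $2h+3\le4h+1\le k$.

\paragraph{Step 1: what the embedding preserves.}
Given an $r$-sparse $b\in[0,1]^n$, choose a polynomial $q$ of degree less than $r$ with $f(q(i))=b_i$ on $\supp b$. Then for every $i$,
\[
f\Big(q(i)-M\prod_{l\in\supp b}(i-l)^2\Big)\longrightarrow b_i.
\]
Taking $r=2h$ and the space of polynomials of degree at most $4h$, we see that the nonnegative $2h$-sparse vectors form an attainable set. Let $\mathcal R$ be the event that $\Pi$ embeds it. On $\mathcal R$, \eqref{eq:signs} gives $\norm{\Pi b}\ge0.9\norm b$ for all $2h$-sparse $b$.

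Next fix $I\subseteq[n]$ and a nonnegative unit vector $a$ supported on $I$. The set of all $a+b$, where $b\in[0,1]^n$ is $h$-sparse and supported on $I^c$, is also attainable. It takes $2h+1$ dimensions for polynomials on $I^c$, one for a preimage of $a$ on $\supp a$, and one for the indicator of $I\setminus\supp a$. If $\Pi$ embeds this set and $\mathcal R$ holds, then for all such $b$ of unit norm,
\[
2|\ip{\Pi a}{\Pi b}|=|Q(a+b)-Q(a)-Q(b)|\le12\epsilon.
\]
Splitting $a$ and $b$ into positive and negative parts extends this to signed vectors: for each fixed $a$ supported on $I$, with probability at least $1-3\delta$, we have $|\ip{\Pi a}{\Pi b}|\le12\epsilon\norm a\norm b$ for all $h$-sparse $b$ supported on $I^c$.

Take $I$ uniformly at random and $a=g_I$, with $\Pi,I,g$ independent. Since $\norm{g_I}^2\le n$ with probability $1-o(1)$, the following holds with probability at least $0.96$:
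\begin{equation}\label{eq:cross}
|\ip{\Pi g_I}{\Pi b}|\le12\epsilon\sqrt n\quad\text{for all $h$-sparse unit $b$ supported on $I^c$}.
\end{equation}

\paragraph{Step 2: some inner product is large.}
Apply Lemma~\ref{lem:sample} to the row space of $\Pi$, with $U=[n]$ and $p=1/2$. It gives $\E_I\Lambda(I)\le4m$. So with probability at least $0.88$, the event $\mathcal R$ holds, $\Lambda(I)\le40m$, and $|I^c|\ge0.4n$. Fix such $\Pi$ and $I$. Since $400m/n<1$, the set $J=\{j\notin I:\tau_j(I)\le400m/n\}$ has at least $0.3n$ elements.

Let $\pi_j$ be the columns of $\Pi$, and let $\Sigma=\sum_{i\in I}\pi_i\pi_i^\top$ be the covariance of $\Pi g_I$. For a small constant $\eta>0$, let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $\lambda=\eta^2n/(400m)$. For $j\in J$ we have $\ip u{\pi_j}^2\le\tau_j(I)\,u^\top\Sigma u$ for all $u\in\R^m$. Taking $u=P\pi_j$ shows that $\norm{P\pi_j}\le\eta$.

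Let $\norm u_*$ be the supremum of $|\ip u{\Pi b}|$ over $h$-sparse unit $b$ supported on $J$, and let $\xi$ be standard Gaussian in $\R^m$. By $\mathcal R$, the Sudakov--Fernique inequality and (F7), $\E\norm\xi_*\ge c\sqrt{h\log(en/h)}$. By (F7) applied to the variables $\ip\xi{P\pi_j}$, $\E\norm{P\xi}_*\le C\eta\sqrt{h\log(en/h)}$. Since $\Sigma\succeq\lambda(\mathrm{Id}-P)$, Jensen's inequality gives, for small enough $\eta$,
\[
\E\norm{\Pi g_I}_*\ge\sqrt\lambda\,\E\norm{\xi-P\xi}_*\ge c\sqrt{(n/m)\,h\log(en/h)}.
\]
Any seminorm $X$ of a centered Gaussian vector satisfies $\operatorname{Var}X\le\frac\pi2(\E X)^2$, by the Gaussian Poincar\'e inequality. Paley--Zygmund then gives $\Pr[X\ge\E X/2]\ge1/11$.

Overall, with probability at least $0.08$, some inner product in \eqref{eq:cross} is at least $c\sqrt{(n/m)h\log(en/h)}$. This event intersects the event \eqref{eq:cross}, so $m\ge ch\log(en/h)/\epsilon^2\ge ck\log(en/k)/\epsilon^2$.
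\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $f$ is admissible, then $Mf(x/M)\to d_0x$, so every subspace of dimension $k$ is attainable and \eqref{eq:NN} applies. This settles the leaky case, and together with Lemma~\ref{lem:tests} the saturating case. For rectifying $f$, we pass to ReLU and combine \eqref{eq:NN} with Lemma~\ref{lem:tests} if $2\le k\le4$, or with Lemma~\ref{lem:sparse} if $k\ge5$.

For the last assertion, Lemma~\ref{lem:sparse} supplies the term $k\log(en/k)$. As in its proof, any single nonnegative vector is attainable. By \eqref{eq:signs}, $\Pi$ is then an oblivious $(1,9\epsilon,3\delta)$-embedding for the identity function, and \eqref{eq:NN} supplies the term $\log(1/\delta)$.
\end{proof}

\section{Application: Compressed Sensing with Saturating Outputs}\label{sec:app}

Suppose that a signal $y^*$ lies in the range of a generative network and that we observe $\Pi y^*+\nu$, where $\nu$ is noise. If $\Pi$ is a $\frac12$-embedding for all differences $y-y^*$ with $y$ in the range, then every such $y$ that fits the observations at least as well as $y^*$ satisfies $\norm{y-y^*}\le4\norm\nu$. In particular, noiseless recovery is exact \cite{BJPD,SPY}.

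\subsection{Our Results}

\begin{theorem}[Relative Error Embedding for Differences]\label{thm:diff}
Let $f$ be Tanh or the Sigmoid, and let $X\subseteq\R^n$ lie in a union of $N$ affine subspaces of dimension at most $k$. Let $\Gamma>0$ and $\epsilon,\delta\in(0,1)$. There is a constant $C_\Gamma$, depending only on $\Gamma$, such that a Gaussian matrix with
\[
m\ge C_\Gamma\,\frac{k+\log N+\log\log n+\log(1/\delta)}{\epsilon^2}
\]
rows is, with probability at least $1-\delta$, an $\epsilon$-embedding for $\{f(x)-f(x'):x,x'\in X,\ \norm{x'}_\infty\le\Gamma\}$.
\end{theorem}

For a generator $z\mapsto f(Wz+b)$ we have $N=1$. So $O_\Gamma(k+\log\log n)$ measurements recover, uniformly, all signals whose preactivations are bounded by $\Gamma$. With hidden ReLU layers of widths $k_i\ge k$, the count in \cite[Proposition 2.6]{SPY} gives $\log N\le Ck\sum_i\log(ek_i/k)$. The bound of \cite{SPY} has this same term, plus $k\log(en/k)$ for the output layer. Their dependence on $\Gamma$ is only logarithmic, so our improvement is in the dependence on $n$ for fixed $\Gamma$.

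The proof uses the following consequence of generic chaining, where $\odot$ is the entrywise product.

\begin{lemma}\label{lem:mult}
Let $Y$ be a set of unit vectors, let $U\subseteq[-1,1]^n$, and let $D\ge1$. Suppose that $U$ has an $\eta$-net in $L_2(\mu)$ of size at most $(2/\eta)^D$ for every probability measure $\mu$ and $\eta\in(0,1]$. Then $w(U\odot Y)\le C(w(Y)+\sqrt D)$.
\end{lemma}

\begin{proof}
By the majorizing measure theorem \cite{Tal}, there are sets $Y_j\subseteq Y$ with $|Y_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\operatorname{dist}(y,Y_j)\le Cw(Y)$ for all $y\in Y$. Put $\eta_j=2^{1-2^j/D}$. For each $y'\in Y_j$, take an $\eta_j$-net of $U$ of size at most $2^{2^j}$ for the measure $\mu(i)=(y_i')^2$. If $\eta_j>1$, the net $\{0\}$ will do.

Let $W_0=\{0\}$, and let $W_{j+1}$ consist of all $u'\odot y'$ with $y'\in Y_j$ and $u'$ in the net for $y'$. Then $|W_{j+1}|\le2^{2^{j+1}}$ and
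\[
\operatorname{dist}(u\odot y,W_{j+1})\le\operatorname{dist}(y,Y_j)+\eta_j\qquad(u\in U,\ y\in Y).
\]
Since $\sum_j2^{j/2}\eta_j\le C\sqrt D$, the chaining bound $w(S)\le C\sup_{z\in S}\sum_j2^{j/2}\operatorname{dist}(z,W_j)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
The Sigmoid equals $(1+\tanh(t/2))/2$, so it suffices to treat Tanh. Any two of the affine subspaces lie in a linear subspace $Z$ of dimension at most $2k+2$. By (F1) and a union bound over $N^2$ pairs, it suffices to show that the normalized differences with $x,x'\in Z$ have width at most $C_\Gamma\sqrt{k+\log\log n}$.

Put $a=\tanh x'$ and $y=\tanh(x-x')$, both of which lie in $S=\tanh(Z)$. The addition formula gives
\[
\tanh x-\tanh x'=2u\odot y,\qquad u_i=\frac{1-a_i^2}{2(1+a_iy_i)}\in\Big[\frac{1-\tanh\Gamma}2,\ 1\Big].
\]
Let $U$ be the set of all such $u$. Each normalized difference is then a vector of $U\odot\widehat S$ multiplied by a scalar in $[0,C_\Gamma]$. On the rectangle $|a_i|\le\tanh\Gamma$, $|y_i|\le1$, the entry $u_i$ is a $C_\Gamma$-Lipschitz function of $(a_i,y_i)$. So by Lemma~\ref{lem:entropy}, $U$ satisfies the hypothesis of Lemma~\ref{lem:mult} with $D=C_\Gamma k$. Finally, $w(\widehat S)\le C\sqrt{k+\log\log n}$ by the proof of Theorem~\ref{thm:main}.
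\end{proof}

\subsection{Conclusions and Future Work}

For admissible activations, the two asymptotic slopes determine the optimal oblivious embedding dimension up to constants. Our lower bounds use obliviousness, and a map chosen with knowledge of $Z$ may need fewer rows. We also do not know the best joint dependence on $n$ and $\Gamma$ in Theorem~\ref{thm:diff}. Finally, Lemma~\ref{lem:local} uses the linear structure of the preactivations, so networks with several saturating layers will require a further idea.

\end{document}
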